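# Fixed-Length Frames for Proportionally Fair STDMA: Worst-Case Limits of the Rolling Horizon and a Randomized Remedy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely price-based scheduling can approach proportional fairness in spatial-reuse TDMA networks when the frame has a fixed number M of equal slots. We assume that every link carries a one-hop flow and that flow control converges between schedule updates. The rolling horizon scheme repeatedly replaces the oldest slot by a transmission group of maximum total price. We show that it has no constant-factor guarantee, however long the frame. For every A there are a constant T and, for infinitely many M, an SINR network with general link gains on which the scheme has a tie-free periodic orbit that a T-slot frame beats by a factor A on every link. If prices stay bounded, the worst-case long-run loss per flow under general interference constraints is of order exactly 1/log M.

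We then give a variant that renegotiates a random slot. Suppose that some T-slot frame gives each flow a slot on each of its links, that M > 4T, and that negotiations are exact. After O(M log M) negotiations the variant attains, in expectation, a fraction 1 − O(T/M) of the optimal geometric mean rate, for every network size. No M-slot scheme has a worst-case loss of smaller order.

**Categories and Subject Descriptors:** C.2.2 [Computer-Communication Networks]: Network Protocols.

**General Terms:** Algorithms, Theory.

**Keywords:** Proportional fairness, STDMA, cross decomposition, rolling horizon, conditional gradient methods.

## 1. INTRODUCTION

A statically scheduled wireless network repeats a frame of time slots, each assigned to links that can transmit together. Nodes must store the frame, and packets must wait for their slots. It is therefore important to know how much throughput is lost by limiting the frame length, and whether congestion prices can guide the network to a good frame of that length.

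Soldati, Johansson and Johansson [15, 16] approached scheduling through network utility maximization [8, 12]. Their cross decomposition method runs flow control on the current frame and then appends a group of maximum total link price. They proved convergence when the frame grows forever. For frames of fixed length they proposed the *rolling horizon*, in which the new group replaces the oldest one. This scheme did very well in the experiments of [15], where it was left without analysis.

Several related methods are understood. Gradient schedulers driven by running or exponentially weighted averages are asymptotically optimal [9, 17], with explicit rates for smooth utilities [13], but they do not maintain a finite frame. Huang and Lin [6] maintain a fixed number of schedules by CSMA-like updates for one-hop traffic. Chaporkar and Proutiere [3] use fixed frames to meet given rates under SINR constraints. Bonnans et al. [2] optimize an average of M discrete choices to accuracy O(1/M) by a randomized conditional gradient method. They need a Lipschitz gradient, which logarithmic utility lacks.

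Other results suggest that a cyclic order should do little harm. Cyclic coordinate descent on quadratics can be slower than random coordinate descent, but only by a polynomial factor [18]. In symmetric linear congestion games, best-response dynamics quickly come within a constant factor of the optimum in any order that lets everyone move [5].

For the rolling horizon the situation is different. We prove three results, with constants that do not depend on the size of the network.

1. The rolling horizon can lose an arbitrarily large factor forever, with exact negotiations and frames arbitrarily longer than the network needs. The examples are SINR networks with general gains, started from a suitable frame (Theorem 3.1).
2. If prices remain bounded, the loss vanishes as M grows. The worst-case rate under general interference is Θ(1/log M), so accuracy ε requires exp(Θ(1/ε)) slots (Theorems 3.2 and 3.3).
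3. Given a T-slot frame that serves every flow, a randomized variant with exact negotiations has expected loss O(T/M) once M ≥ 8T. It needs no assumption on prices, and the order T/M is optimal (Theorem 4.1 and Proposition 4.2).

Section 2 sets up the model. Section 3 treats the rolling horizon and Section 4 the randomized variant. Section 5 comments on implementation, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. NETWORK MODEL

### 2.1 Network flows and prices

There are $L$ links and $P$ flows with fixed routes, described by a routing matrix $R$. Link $l$ is used by $b_l$ flows. As suggested in [15], we assume throughout that **every link carries a flow that uses no other link**. In particular $L\le P$. For link rates $c\succ0$, let

$$\nu(c)=\max\Big\{\sum_p\log s_p : Rs\preceq c\Big\}.$$

The one-hop flows make all constraints tight. The equilibrium prices $\lambda=\lambda(c)$ satisfy $1/s_p=q_p$, where $q_p=\sum_{l\in p}\lambda_l$. Thus a one-hop flow on link $l$ has rate $1/\lambda_l$.

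**LEMMA 2.1.** *Let $c,c'\succ0$ have prices $\lambda,\lambda'$. Then*

*(a) $\lambda\cdot c=P$ and $1\le\lambda_lc_l\le b_l$;*

*(b) $\nu(c+d)\ge\nu(c)+\sum_l\log(1+\lambda_ld_l)$ whenever all $\lambda_ld_l>-1$;*

*(c) $\nu(c)+\lambda\cdot(c'-c)-\nu(c')\ge\sum_l\dfrac{(\lambda_l-\lambda_l')^2}{2\max(\lambda_l,\lambda_l')^2}$.*

PROOF. Part (a) follows from $\lambda_lc_l=\sum_{p\ni l}\lambda_l/q_p$. For (b), add $d_l$ to the rate of a one-hop flow on each link $l$. The left side of (c) equals $\sum_p[q_p/q_p'-1-\log(q_p/q_p')]$. All terms are nonnegative. Keep those of the one-hop flows and apply Taylor's theorem to $-\log$. □

### 2.2 Communications model

Active links have rate one. The feasible transmission groups form a family $\mathcal V\subseteq\{0,1\}^L$ that contains all single links and is closed under taking subsets. We speak of *general interference* when $\mathcal V$ is otherwise arbitrary.

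In an *SINR network*, a group is feasible if its links share no node and there are powers $P_l\le P_{\max}$ such that each member satisfies

$$G_{ll}P_l\ge\gamma^{\rm tgt}\Big(\sigma_l+\sum_{m\ne l}G_{lm}P_m\Big).$$

We allow arbitrary positive gains, as the pair-dependent propagation constants of [15] do. Every conflict graph in which links sharing a node are adjacent can then be realized. Take $G_{ll}=1$ and small positive noise. Let the cross gains be $1/\gamma^{\rm tgt}$ for adjacent links and negligible otherwise. Two adjacent links would need both $P_l>P_m$ and $P_m>P_l$.

### 2.3 Frames and losses

A frame is a list of groups, and its rate vector is their average. Let $\nu^\star$ be the maximum of $\nu$ over $\operatorname{conv}\mathcal V$. The *loss* of $c$ is

$$h(c)=(\nu^\star-\nu(c))/P.$$

The geometric mean of the end-to-end rates is then $e^{-h(c)}$ times its optimal value.

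A *base frame* is a frame in which each link $l$ appears at least $b_l$ times. Its length $T$ is the natural unit for frame lengths. It can be kept bounded in arbitrarily large networks if conflict degrees and the $b_l$ are bounded.

## 3. ROLLING HORIZON OPTIMIZATION

Starting from groups $v_{-M},\dots,v_{-1}$, the rolling horizon iterates

$$c_t=\frac1M\sum_{\tau=1}^Mv_{t-\tau},\qquad v_t\in\arg\max_{v\in\mathcal V}\lambda(c_t)\cdot v.\tag{1}$$

A *strict cycle* is a periodic solution of (1), with all $c_t\succ0$, in which every maximizer is unique. Such a cycle occurs under every tie-breaking rule and survives sufficiently small errors in the prices.

### 3.1 Unbounded performance losses

**THEOREM 3.1.** *For every $A\ge1$ there is an integer $T$ with the following property. For infinitely many $M$ there is an SINR network, with routes of at most two hops, that has a base frame of length $T$ with rate vector $\hat c$ and a strict cycle of (1) such that*

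$$\hat c\succeq A\,c_t\quad\text{for all }t.$$

*In particular, $h(c_t)\ge\log A$ for all $t$.*

PROOF. See Appendices A and B. □

In the construction, links are served in bursts. When a burst leaves the frame, the price of its link rises sharply, and the scheme spends its new slots restoring the service it has just removed. With a single burst length, some other group of the cycle would be more attractive than the intended one. We remove these alternatives by superposing bursts of all dyadic lengths.

### 3.2 Performance under bounded prices

The analysis of the growing frame in [15] imposes a floor $c\succeq\rho$. By Lemma 2.1(a), such a floor bounds all prices by $\max_lb_l/\rho$. A price bound does give the rolling horizon a guarantee, but a very weak one.

**THEOREM 3.2.** *There is an absolute constant $C$ such that, under general interference and for $M\ge2$, every run of (1) whose prices never exceed $\Lambda$ satisfies*

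$$h(c_t)\le\frac{C\Lambda^2}{\log M}\quad\text{for all }t\ge M^{3/2}.$$

PROOF. See Appendix C. □

**THEOREM 3.3.** *There is an absolute constant $c_\ast>0$ such that, for all large $M$, some network with general interference has a base frame of length 14 and a strict cycle on which all link rates are at least $1/6$, all prices are at most 12, and*

$$h(c_t)\ge\frac{c_\ast}{\log M}\quad\text{for all }t.$$

PROOF. See Appendices A and D. □

Theorem 3.1 shows that the price bound in Theorem 3.2 cannot be replaced by a bound on $T$. Theorem 3.3 shows that the scheme is inefficient even when no link comes close to starvation.

## 4. RANDOM RENEGOTIATION

We modify the scheme in three ways. The slot to be replaced is chosen at random, as in randomized conditional gradient methods [10, 2]. Two copies of a base frame are kept permanently. Finally, links bid slightly less than their prices. The last two changes remove the need for a Lipschitz gradient. In the spirit of [11], we allow negotiations that achieve only a fraction $\kappa\in(0,1]$ of the best total bid.

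**Algorithm 1** Random Renegotiation

1. Fill $2T$ reserved slots with two copies of a base frame. Fill the other $M-2T$ slots with arbitrary groups.
2. Run flow control on the current frame to obtain prices $\lambda$.
3. Let link $l$ bid $w_l=\log(1+\lambda_l/M)$.
4. Negotiate a group $v$ with $w\cdot v\ge\kappa\max_{v'\in\mathcal V}w\cdot v'$. If the negotiation is randomized, this need only hold in expectation.
5. Put $v$ in a uniformly random unreserved slot and return to step 2.

**THEOREM 4.1.** *Under general interference, if $M>4T/\kappa$, the frame after $k$ negotiations satisfies*

$$\mathbb E\,h(c_k)\le-\log\Big(\kappa-\frac{4T}M\Big)+e^{-k/M}\log M.$$

PROOF. See Appendix E. □

With $\kappa=1$ and $k\ge2M\log M$, the expected loss on the networks of Theorems 3.1 and 3.3 is therefore $O(T/M)$. The order $T/M$ cannot be improved in general.

**PROPOSITION 4.2.** *For $2\le T\le M$ and $\eta>0$, there is an SINR network with a base frame of length $T$ in which every $M$-slot frame has $e^{-h}\le1-(T-1)/M+\eta$.*

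PROOF. Take $n$ mutually compatible links and $T-1$ links that conflict with all others, each carrying one flow. Giving each of the latter a time share $1/n$ shows that $\nu^\star/P\to0$ as $n\to\infty$. A frame with finite utility must give each of them a slot, which leaves at most $M-T+1$ slots for the rest. □

## 5. IMPLEMENTATION ASPECTS

Algorithm 1 uses the data transmission and negotiation phases of [15]. Each link computes its bid from its own price, and each node stores only its own slots. The additional requirements are an initial base frame and a shared random choice of slot. No node evaluates the total utility.

The guarantee is relative to the quality $\kappa$ of the negotiation, and exact negotiation is NP-hard in general. Under primary interference alone, a locally greedy maximal matching gives $\kappa=1/2$. We make no claim about the value of $\kappa$ for the channel reservation heuristics of [15].

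## 6. CONCLUSIONS

With exact negotiations and $M\ge8T$, the worst-case cost of using $M$ equal slots is of order $T/M$, and a price-based scheme attains it in expectation. Replacing the oldest slot gives only order $1/\log M$ under bounded prices, and no constant-factor guarantee otherwise.

The negative results are worst-case statements and do not contradict the experiments in [15]. Our networks have size at least exponential in $M$, and the cycles start from particular frames. The gains in Theorem 3.1 are not determined by distance alone, and Theorem 3.3 is proved only for general interference. It remains open whether similar cycles exist under pure path loss in the plane, or can be reached from a plain TDMA frame.

## 7. REFERENCES

[1] N. Alon, I. Dinur, E. Friedgut, and B. Sudakov. Graph products, Fourier analysis and spectral techniques. *Geometric and Functional Analysis*, 14, 2004.

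[2] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366, 2022.

[3] P. Chaporkar and A. Proutiere. Optimal distributed scheduling in wireless networks under the SINR interference model. arXiv:1305.0384, 2013.

[4] I. Dinur and E. Friedgut. Intersecting families are essentially contained in juntas. *Combinatorics, Probability and Computing*, 18, 2009.

[5] A. Fanelli, L. Moscardelli, and A. Skopalik. On the impact of fair best response dynamics. arXiv:1104.5642, 2011.

[6] P.-K. Huang and X. Lin. Achieving optimal throughput utility and low delay with CSMA-like algorithms: a virtual multi-channel approach. *IEEE/ACM Trans. on Networking*, 2015.

[7] P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the AMS*, 37, 2024.

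[8] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49, 1998.

[9] H. J. Kushner and P. A. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. on Wireless Communications*, 3, 2004.

[10] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *Proc. ICML*, 2013.

[11] X. Lin and N. B. Shroff. The impact of imperfect scheduling on cross-layer rate control in wireless networks. In *Proc. IEEE Infocom*, 2005.

[12] S. H. Low and D. E. Lapsley. Optimization flow control I: basic algorithm and convergence. *IEEE/ACM Trans. on Networking*, 7, 1999.

[13] M. J. Neely. Convergence and adaptation for utility optimal opportunistic scheduling. *IEEE/ACM Trans. on Networking*, 27, 2019.

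[14] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2, 1973.

[15] P. Soldati, B. Johansson, and M. Johansson. Proportionally fair allocation of end-to-end bandwidth in STDMA wireless networks. In *Proc. ACM MobiHoc*, 2006.

[16] P. Soldati, B. Johansson, and M. Johansson. Distributed cross-layer coordination of congestion control and resource allocation in S-TDMA wireless networks. *Wireless Networks*, 14, 2008.

[17] A. L. Stolyar. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Operations Research*, 53, 2005.

[18] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: O(n²) gap with randomized version. *Mathematical Programming*, 185, 2021.

[19] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

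## APPENDIX

Below, $C$ denotes absolute constants that may change from line to line.

### A. Constructing cycles from patterns

Let $N=M+1$ and let $K$ be a multiple of $2N$. The *slots* are the elements of $\mathbb Z_K$, called cycle slots, together with finitely many *spare* slots. A *pattern* is a set $X$ of slots such that

$$n_t(X)=|X\cap\{t-M,\dots,t-1\}|\ge1\quad\text{for all }t\in\mathbb Z_K.$$

A *system* is a finite list of patterns with positive weights. A pattern of weight $a$ stands for $a$ one-hop links that are active in the slots of $X$. Omitting the common factor $M$, its price at time $t$ is $a/n_t(X)$.

The *star* $S_s$ consists of the patterns containing slot $s$. Let $F_t(s)$ be its total price at time $t$. The system is *balanced* if, for every $t$, the maximizers of $F_t$ are exactly $t$ and $t-N$.

The tie between these two slots comes from Rosenthal's potential [14]. Put $m_t=n_t+1_X(t)$ and $\mathcal H(m)=\sum_{1\le i<m}1/i$. Since $m_{t-1}=n_t+1_X(t-N)$,

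$$\sum_{t\in\mathbb Z_K}\frac{1_X(t)-1_X(t-N)}{n_t}=\sum_t\big[\mathcal H(m_t)-\mathcal H(m_{t-1})\big]=0.\tag{2}$$

A system invariant under rotations of $\mathbb Z_K$ is therefore balanced as soon as $F_0(s)<F_0(0)$ for all slots $s\notin\{0,-N\}$.

Two-hop flows break the tie. Fix disjoint sets $R_1,R_2\subseteq\mathbb Z_N\setminus\{0,1\}$ with $1\le|R_1|<|R_2|$. A *relay* consists of two links in series, with a one-hop flow on each and one flow across both. Link $i\in\{1,2\}$ is active in cycle slot $t$ if $t\bmod N\in R_i$ or $t\equiv i-1\pmod{2N}$. The two links receive disjoint sets of spare slots.

**LEMMA A.1.** *Add all rotations of a relay to a balanced system, each with weight $\varepsilon$. For small $\varepsilon>0$, the unique most expensive star at time $t$ is $S_t$.*

PROOF. For small $\varepsilon$, only $S_t$ and $S_{t-N}$ can be most expensive. Let $\nu$ and $\lambda=\nabla\nu$ refer to a single relay, and put $n=(|R_1|,|R_2|)$. The relay's activity differs between slots $t$ and $t-N$ only for $t\equiv0,1,N,N+1\pmod{2N}$. Its counts at these times are $n,\ n+e_1,\ n+e_2,\ n$. Hence the relays add to $F_t(t)-F_t(t-N)$ a positive multiple of

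$$\lambda_1(n)+\lambda_2(n+e_1)-\lambda_1(n+e_2)-\lambda_2(n)=\int_0^1\big[\nu_{12}(n+\tau e_1)-\nu_{12}(n+\tau e_2)\big]d\tau,$$

where $\nu_{12}$ is the mixed second derivative.

We have $c_i=1/\lambda_i+1/(\lambda_1+\lambda_2)$. Implicit differentiation gives $\nu_{12}=\lambda_1^2\lambda_2^2/[(\lambda_1+\lambda_2)^2+\lambda_1^2+\lambda_2^2]$. With $\varrho=\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$, this yields

$$\nu_{12}=\frac{(1+2\varrho)^2}{(2-2\varrho)(c_1+c_2)^2},\qquad\frac{|c_1-c_2|}{c_1+c_2}=\frac{\sqrt{1-4\varrho}}{1+2\varrho}.$$

So for fixed $c_1+c_2$, the function $\nu_{12}$ is strictly decreasing in $|c_1-c_2|$. Since $|R_1|<|R_2|$, the integral is positive. □

Uniqueness of the maximizers is a finite set of strict inequalities. We may thus perturb the weights to rational values, scale them to integers, and take that many node-disjoint copies of each link and relay. If $\mathcal V$ consists of the subsets of stars, then $v_t=S_t$ is a strict cycle.

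### B. Proof of Theorem 3.1

We first build a balanced system and then turn it into a conflict graph.

**LEMMA B.1.** *For every $A\ge1$ there is $T_0$ such that, for all large $N$, there is a balanced rotation-invariant system with $K=2N$ and $T_0$ spare slots in which every pattern $X$ contains at least $2AT_0|X|/N$ spare slots. Here $|X|$ counts cycle slots only.*

PROOF. We choose, in this order, a large integer $D$, a small $\alpha\in(0,1/2]$, a large integer $g>2D$, and a large $N$. Let $\bar\ell$ be the largest power of two not exceeding $N/D^2$.

*Patterns.* For $2\le\ell\le B$, consider

$$X=[0,B)\ \cup\ Z\ \cup\ [N+\ell-B,\ N+\ell)\ \subseteq\mathbb Z_{2N}.$$

We call the two intervals *bursts*. The *comb* $Z$ is an arithmetic progression of difference $g$ between them, whose endpoints are at distance between $g$ and $2g$ from the bursts.

For $\ell=2,4,\dots,\bar\ell$ we take one *regular* pattern, with $B=D\ell$ and weight $\ell^\alpha$. We also take one *terminal* pattern, with $\ell=B=2$ and weight $4\sum_{i\le0}2^{i\alpha}$. Every rotation of each pattern is included with the same weight. Per unit weight, the rotations of $X$ contribute to $F_0(s)$ the amount

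$$\Phi(s)=\sum_{t\in X}1/n_{t-s}.$$

Let $\|t\|$ be the distance from $t$ to $0$ in $\mathbb Z_{2N}$. Counting points in windows gives $N/(2g)\le|Z|\le N/g$ and

$$n_t=\max\{\ell-1,\ |X\cap[0,t)|\}\quad(0\le t<N),\qquad n_t\ge\frac{\ell+\|t\|/g}{C}\quad(\text{all }t).\tag{3}$$

For a regular pattern, $n_{t+1}-n_t=1_X(t)-1_X(t-N+1)\le0$ when $N-1\le t<2N$. So $n_t$ is unimodal around the cycle, with minimum $\ell-1$. Also $n_B,n_{-B}\ge B$, whence $n_t\ge B$ for $\|t\|\ge B$. For the terminal pattern, $n_0=n_1=1$ and all other $n_t$ are at least 2.

*The comb.* Let $1\le|s|\le N/2$. We bound the comb's part of $\Phi(s)-\Phi(0)$ using (3).

- If $|s|<g$, then $n_{t-s}\ge n_t$ for all $t\in Z$, so this part is at most zero.
- If $s\le-g$, terms with $t-s<N$ do not increase. The others have $\|t-s\|\ge N/2$ and sum to at most $C$.
- If $s\ge g$, put $k=\lceil s/g\rceil$ and list $Z$ as $t_1<t_2<\cdots$. For $j>k$ we have $n_{t_j-s}\ge n_{t_{j-k}}$. The remaining points, at most $k$ of them, are $g$ apart and contribute at most $C\sum_{0\le i<k}1/(\ell+i)$.

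In all cases the comb's part is at most $C+C\log(1+|s|/(g\ell))$.

*One scale.* For a regular pattern, the total variation of $1/n_t$ is at most $2/(\ell-1)$. Therefore

$$\Phi(s)-\Phi(0)\le4|s|/\ell.\tag{4}$$

The first burst contributes at least $\sum_{t=\ell}^{B-1}1/t\ge\log D$ to $\Phi(0)$. For $2B\le|s|\le N/2$, each burst contributes at most 1 to $\Phi(s)$. So for large $D$,

$$\Phi(s)-\Phi(0)\le-1+C\log\Big(1+\frac{|s|}{g\ell}\Big)\qquad(2D\ell\le|s|\le N/2).\tag{5}$$

For the terminal pattern and $1\le|s|\le N/2$, the first burst's contribution drops from 2 to at most $3/2$, and the second burst contributes $O(g/N)$. Hence $4(\Phi(s)-\Phi(0))\le-1+C\log(1+|s|/g)$, and the left side is negative when $|s|<g$. We regard the terminal pattern as a collection of further scales $\ell=1,\frac12,\frac14,\dots$ with weights $\ell^\alpha$, each contributing $4\Phi$. These scales satisfy (5), and they satisfy (4) when $|s|<2D\ell$.

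*All scales.* Let $\ell_s$ be the largest power of two, possibly fractional, not exceeding $\min\{\bar\ell,|s|/(2D)\}$. Then $|s|\le D^2\ell_s$. If $\ell_s<\bar\ell$, then also $|s|<4D\ell_s$. Apply (5) to $\ell\le\ell_s$ and (4) to $\ell>\ell_s$:

$$\frac{F_0(s)-F_0(0)}{\ell_s^\alpha}\le-\sum_{m\ge0}2^{-m\alpha}+C\sum_{m\ge0}2^{-m\alpha}\log\Big(1+\frac{2^mD^2}g\Big)+16D\sum_{m\ge1}2^{-m/2}.\tag{6}$$

Choose $\alpha$ so that the first sum exceeds the last term by at least 2. Then choose $g$, by dominated convergence, so that the middle term is at most 1, where we may assume $C\ge1$. This gives $F_0(s)<F_0(0)$ for $1\le|s|\le N/2$.

The reflection $t\mapsto N+\ell-1-t$ maps each pattern to one of the same form, and replaces $\Phi(s)$ by $\Phi(-N-s)$. By (2), the same estimate therefore holds at the slots $-N-s$. This covers all cycle slots except $0$ and $-N$.

*Spare slots.* Arrange $T_0=2g$ spare slots in a circle. Split each pattern into $T_0$ copies of equal weight, and give them the $T_0$ arcs of length $k_X=\lceil2AT_0|X|/N\rceil$. For large $D$ and $g$,

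$$k_X/T_0\le3A|X|/N\le3A(2/D+1/g)\le1.$$

Per unit weight, the rotations of $X$ contribute $(k_X/T_0)\sum_t1/n_t$ to each spare star.

For a regular pattern put $u=N/(gB)$. Our bounds on $n_t$ give $\sum_t1/n_t\le4D+Cg\log(1+u)$, and we have $|X|/N\le(1+2/u)/g$. The contribution is thus at most $CA(1+\log(1+u))$. For $\ell=2^{-m}\bar\ell$ we have $u\le2^mD^2/g$.

Let $W$ be the sum of the weights $\ell^\alpha$ of the regular patterns. By the choice of $g$, they contribute at most $CAW$ in total. The terminal pattern contributes $O(\log N)=o(W)$ as $N\to\infty$. Since $F_0(0)\ge W\log D$, every spare star is cheaper than $S_0$ if $D$ was chosen large enough in terms of $A$. □

To realize this system by pairwise conflicts, we subdivide its slots. A *column* is a pair $\{i,i+N\}$ of cycle slots, or a single spare slot. By construction, each nonempty subset of a column is the intersection of that column with some pattern.

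Split every slot $i$ into $r$ slots $(i,p)$, $0\le p<r$, and number the new cycle slots $ri+p$. Let $z$ assign a value in $\{0,\dots,r-1\}$ to each column, and write $z_i$ for the value of the column containing $i$. Replace each $X$ by all the patterns

$$X^z=\{(i,z_i):i\in X\},$$

dividing its weight equally among them. The new frame length is $M=rN-1$.

The next lemma is a stability statement of Erdős–Ko–Rado type, compare [4]. Its proof uses the spectral method of [1] and an elementary case of the level-one inequality for global functions [7].

**LEMMA B.2.** *If $r$ is large enough in terms of $T_0$, the new system is balanced, and at every time each most expensive pairwise intersecting family of patterns is a star.*

PROOF. At time $t=(i,p)$,

$$n_t(X^z)=n_i(X)+1[i\in X,\ z_i<p]+1[i-N\in X,\ z_i>p].$$

So the prices of the $X^z$ for a given $X$ differ by at most a factor 2. The star of $(i',p')$ costs at most $F_i(i')/r$, with equality at $t$ and $t-rN$. The inequality is strict for $i'\in\{i,i-N\}$ and $p'\ne p$, because some pattern contains the whole column. This proves balance.

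Let $\Sigma=F_i(i)/r$, and let $\Pi$ be the total price of the old system at time $i$. Every pattern contains a spare slot, so $\Pi\le T_0r\Sigma$. Let $\mathcal F$ be an intersecting family of price at least $\Sigma$, and put $\mathcal F_X=\{z:X^z\in\mathcal F\}$. Some $\mathcal F_X$ has density $\mu\ge1/(T_0r)$.

*Finding a column.* Let $f=\sum_Sf_S$ be the orthogonal decomposition of the indicator of this $\mathcal F_X$ by sets of coordinates. Put $f^{(1)}=\sum_jf_{\{j\}}$ and $V=\|f^{(1)}\|_2^2\le\mu$. No two members of $\mathcal F_X$ differ in every coordinate. For a random pair $z,z'$ that does,

$$0=\mathbb Ef(z)f(z')=\sum_S\Big(\frac{-1}{r-1}\Big)^{|S|}\|f_S\|_2^2\ge\mu^2-\frac V{r-1}-\frac\mu{(r-1)^3}.$$

Hence $\mu\le2/(r-1)$, and $V/\mu\ge1/(2T_0)$ for large $r$.

Let $\delta=\max_j\|f_{\{j\}}\|_\infty$. Independence gives $\|f^{(1)}\|_4^4\le3V^2+\delta^2V$. Hölder's inequality gives $V=\mathbb Eff^{(1)}\le\mu^{3/4}\|f^{(1)}\|_4$. Together these yield $(V/\mu)^3\le3\mu+\delta^2$. For large $r$ we obtain $\delta\ge\delta_0:=(3T_0)^{-3/2}>\mu$. Since $f_{\{j\}}\ge-\mu$, there are a column $j$ and a value $a$ such that $\mathcal F_X$ has density at least $\delta_0$ given $z_j=a$.

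*Excluding the rest.* For every old pattern $Y$, let $d_Y$ and $o_Y$ be the densities of $\mathcal F_Y$ given $z_j=a$ and given $z_j\ne a$. For all $X,Y$,

$$o_Y\le(1-d_X)^{r-1},\qquad d_Y\le(1-d_X)^{r-1}\ \text{ if }X\cap Y\text{ misses column }j.\tag{7}$$

To see this, draw $z^1,\dots,z^{r-1}$ independently, each with $j$th coordinate $a$. In every other coordinate, draw $z'$ uniformly from the values they leave unused. Let $z'_j$ be uniform among values other than $a$ for the first inequality, and equal to $a$ for the second. By symmetry $z'$ has the required conditional uniform law. As $Y^{z'}$ is disjoint from every $X^{z^k}$, it can belong to $\mathcal F$ only if none of them does.

Put $u=1-\max_Xd_X\le1-\delta_0$. By (7), the members of $\mathcal F$ that have $z_j\ne a$ or miss column $j$ cost at most $u^{r-1}\Pi$.

Suppose $j$ is a cycle column. The remaining patterns fall into three classes, according to whether they use its first slot only, its second only, or both. Let $\Pi_1,\Pi_2,\Pi_{12}$ be the total prices of the classes. Then $\Pi_{12}+\max(\Pi_1,\Pi_2)\le\Sigma$.

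Let $1-u_1$ and $d_2$ be the largest $d_X$ in the first and second classes, numbered so that $d_2\le1-u_1$. Then $u_1\ge u$. By (7), $d_2\le\min\{1-u_1,u_1^{r-1}\}$, which is at most $u_1/5$ for $r\ge11$. Since prices for a given $X$ differ by at most a factor 2, $\mathcal F$ costs at most

$$(1-\tfrac u2)\Pi_{12}+(1-\tfrac{u_1}2)\Pi_1+\tfrac{2u_1}5\Pi_2+u^{r-1}\Pi\le(1-\tfrac u2)\Pi_{12}+(1-\tfrac{u_1}{10})\max(\Pi_1,\Pi_2)+u^{r-1}T_0r\Sigma.$$

Take $r$ so large that $(1-\delta_0)^{r-2}T_0r<1/10$. The bound is then less than $\Sigma$ unless $u=u_1=0$. In that case $d_2=0$, so $\mathcal F$ lies in a star, and its price forces equality. For a spare column there is a single class, and the same argument applies with $\Pi_1=\Pi_2=0$. □

PROOF OF THEOREM 3.1. Add relays to the subdivided system, with $R_1=\{2\}$, $R_2=\{3,4\}$ and two spare slots per link. Let two links conflict when their patterns are disjoint. By Section 2.2, this conflict graph is realized by an SINR network.

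For small $\varepsilon$, Lemma B.2 shows that the non-relay part of a most expensive feasible group at time $t$ is the star of a slot $s\in\{t,t-rN\}$. A relay link has at most seven slots. If it misses $s$, it conflicts with a member of that star: take an $X$ that meets the column of $s$ only in the slot from which $s$ arose, and choose the other coordinates of $z$ to avoid the relay link. The whole group is therefore a star, and by Lemma A.1 it is $S_t$. Passing to integer weights gives a strict cycle.

The $T=rT_0$ spare stars form a base frame. It gives $X^z$ rate at least $2A|X|/(rN)\ge A|X|/M$, whereas the cycle gives at most $|X|/M$. It gives a relay link rate $2/T$, whereas the cycle gives at most $5/M$. Finally, $T$ depends only on $A$, and $N$ may be any large integer. □

### C. Proof of Theorem 3.2

We use monotonicity of the maximizer at all time lags, in the spirit of multiplier methods [19], and sum the resulting inequalities over dyadic scales.

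Write $\langle a,b\rangle=a\cdot b/P$, with norm $\|\cdot\|$. Groups and their differences then have norm at most 1. Put $y_t=\lambda(c_t)$, $f_t=\nu(c_t)/P$, $\beta=\Lambda^2$ and $k=M\lfloor\sqrt M\rfloor$. After shifting time, it suffices to bound $h(c_k)$. By Lemma 2.1,

$$h(c_t)\le\langle y_t,v_t-c_t\rangle\le\Lambda\le\beta,\tag{8}$$

$$\|y_t-y_{t'}\|^2/(2\beta)\le f_t-f_{t'}+\langle y_t,c_{t'}-c_t\rangle.\tag{9}$$

In view of (8), we may assume that $M$ is large.

*Near monotonicity.* Adding (9) to its reverse gives $\|y_{t+1}-y_t\|\le\beta/M$. Since $\langle y_t,c_{t+1}-c_t\rangle\ge0$,

$$f_{t+1}-f_t\ge\langle y_{t+1},c_{t+1}-c_t\rangle\ge-\beta/M^2.\tag{10}$$

By (8) and (10), the total variation of $f_t$ on $[0,k)$ is at most $3\beta$.

*An inequality for each lag.* Let $\Delta(t,\tau)=\langle y_t-y_\tau,v_t-v_\tau\rangle$. Optimality in (1) gives $\Delta(t,\tau)\ge\langle y_t,v_t-v_\tau\rangle\ge0$. For $t'<t$,

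$$\langle y_t,c_{t'}-c_t\rangle=\frac1M\sum_{t'\le\tau<t}\langle y_t,v_{\tau-M}-v_\tau\rangle\le\frac1M\sum_{t'\le\tau<t}\Delta(t,\tau).$$

Extend $(y_t,v_t,f_t)_{0\le t<k}$ by reflection to period $2k$. Any interval of the extension covers all original times between the images of its endpoints. So for all $t$ and $s\ge1$,

$$\frac{\|y_{t+s}-y_t\|^2}{2\beta}\le|f_{t+s}-f_t|+\frac1M\sum_{\tau=t}^{t+s}\big[\Delta(t,\tau)+\Delta(t+s,\tau)\big].$$

Let $Y(s)$ and $\Gamma(s)$ be the averages over $t$ of $\|y_{t+s}-y_t\|^2$ and $\Delta(t,t+s)$. Then

$$Y(s)\le\frac{6\beta^2s}k+\frac{4\beta}M\sum_{\tau=1}^s\Gamma(\tau).\tag{11}$$

*Summing over scales.* Take Fourier coefficients on $\mathbb Z_{2k}$, with frequencies $|\omega|\le\pi$, normalized so that $\sum_\omega\|\hat v_\omega\|^2$ is the average of $\|v_t\|^2$. Then

$$Y(s)=\sum_\omega|e^{i\omega s}-1|^2\|\hat y_\omega\|^2,\qquad\Gamma(s)\le\sum_\omega|e^{i\omega s}-1|^2\|\hat y_\omega\|\,\|\hat v_\omega\|.$$

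Put $m_S=\min\{|\omega|,1/S\}$. For $1\le s\le S$ we have $|e^{i\omega s}-1|^2\le4S^2m_S^2$, and the average of the left side over these $s$ is at least $S^2m_S^2/C$. Averaging (11) over $s\le S$ gives

$$E(S):=\frac{M^2}{\beta^2}\sum_\omega m_S^2\|\hat y_\omega\|^2\le\frac{CM^2}{kS}+\frac{CM}\beta\sum_\omega Sm_S^2\|\hat y_\omega\|\,\|\hat v_\omega\|.$$

Let $S_j=2^{\lfloor\log_2M\rfloor-j}$, $E_j=E(S_j)$, $U_j=E_0+\dots+E_j$ and $J=\lfloor\frac18\log_2M\rfloor$. Summing two geometric series shows that $\sum_{j'\le j}S_{j'}m_{S_{j'}}^2\le4m_{S_j}$. The Cauchy–Schwarz inequality now gives an absolute constant $C_1$ with

$$U_j\le C_1\big(M^{-1/4}+\sqrt{E_j}\big)\qquad(j\le2J).$$

If $U_J>2C_1M^{-1/4}$, then $U_j^2\le4C_1^2(U_j-U_{j-1})$ for $J<j\le2J$. This implies $1/U_{j-1}-1/U_j\ge1/(4C_1^2)$, and summing gives $U_J\le4C_1^2/J$. So in either case $U_J\le C/J$. As $E_j$ is nondecreasing in $j$, we get $E_0\le C/J^2$.

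*Conclusion.* For $s\le M$ we have $|e^{i\omega s}-1|\le2Mm_{S_0}$, and hence

$$\Gamma(s)\le\sqrt{Y(s)}\le2\beta\sqrt{E_0}\le C\beta/J.$$

By (8), $h(c_t)\le\frac1M\sum_{s=1}^M\Delta(t,t-s)$ for $M\le t<k$. All values of $\Delta$ are nonnegative, so averaging over these $t$ gives one with $h(c_t)\le C\beta/J$. By (10), $h(c_k)\le C\beta/J+\beta/\sqrt M$. □

### D. Proof of Theorem 3.3

Let $Q$ be the least even integer with $Q\ge4\pi(1+\log M)$. Put $\theta=\pi/Q$, $K=QN$ and

$$\omega_j=\frac{2\pi(j+1)-2\theta}N,\qquad a_0=\frac1{8\theta},\qquad a_j=\frac1{j^2}\quad(j\ge1).$$

Each $\omega_jK$ is a multiple of $2\pi$.

**LEMMA D.1.** *For large $M$, the function $H(s)=\sum_{j\ge0}a_j\cos(\omega_js-\theta)$ satisfies $H(s)\le H(0)+2\theta/M$ for all $s$.*

PROOF. Write $2\pi s/N=2\pi m+y$ with $m$ an integer and $|y|\le\pi$. Modulo $2\pi$, we have $\omega_js-\theta=jy+\xi$, where $\xi=y(1-\theta/\pi)-(2m+1)\theta$. Let $\delta$ be the distance from $\xi$ to $2\pi\mathbb Z$. Since $2\pi$ is an even multiple of $\theta$, we have $\delta\ge\theta-|y|$. With $\zeta=\pi^2/6$, we also have $H(0)=(a_0+\zeta)\cos\theta$.

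If $\delta>2\theta$, then $H(s)\le a_0\cos2\theta+\zeta\le H(0)$, because $a_0\ge\zeta$.

If $\delta\le2\theta$, we use $\cos\delta\le\cos\theta+\theta|y|$ together with

$$\sum_{j\ge1}\frac{\cos jy}{j^2}=\zeta-\frac{\pi|y|}2+\frac{y^2}4\le\zeta-\frac{\pi|y|}4,\qquad\Big|\sum_{j\ge1}\frac{\sin jy}{j^2}\Big|\le|y|(1+\log M)+\frac1M.$$

These give

$$H(s)-H(0)\le|y|\Big[(a_0+\zeta)\theta-\frac\pi4\cos2\theta+2\theta(1+\log M)\Big]+\frac{2\theta}M.$$

For large $M$ the bracket is at most $\frac14-\frac34+\frac12=0$. □

We describe the system by rotation-invariant random patterns, dividing the weight of each class according to its probability law. Write $x=n_0/M$ and $v_s=1_X(s)$. A class of unit weight contributes $\mathbb E[v_s/x]$ to $MF_0(s)$. All implied constants below are absolute.

*Oscillating classes.* For $0\le j<\lfloor N/7\rfloor$, so that $\omega_j<1$, choose a parity and a phase $\varphi$ uniformly. Activate all cycle slots of that parity. Activate each other cycle slot $t$ independently with probability $(1+\cos(\omega_jt+\varphi))/2$. Summing the cosines over alternate slots of the window gives

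$$\mathbb E[x\mid\varphi,\text{parity}]=\tfrac34-\epsilon_j\cos(\varphi+\theta)+O(1/M),\qquad\epsilon_j=\frac{\sin\theta}{2M\sin\omega_j}\asymp\frac\theta{j+1}.$$

We always have $x\ge1/3$. The conditional variance of $x$ is $O(1/M)$, and fixing $v_s$ changes its conditional mean by $O(1/M)$. Hence

$$\mathbb E\frac{v_s}x=\mathbb E_\varphi\frac{3+\cos(\omega_js+\varphi)}{3-4\epsilon_j\cos(\varphi+\theta)}+O(1/M)=\chi_j+\alpha_j\cos(\omega_js-\theta)+O(1/M).$$

Here $\chi_j=\frac34\mathbb E[1/x]+O(1/M)$ does not depend on $s$, and

$$\alpha_j=\mathbb E_\varphi\frac{\cos\varphi}{3-4\epsilon_j\cos\varphi}\asymp\frac\theta{j+1}.$$

Give class $j$ the weight $w_j=\theta^2a_j/\alpha_j$. Then $w_0\asymp1$ and $w_j\asymp\theta/j$ for $j\ge1$, so $W=\sum_jw_j\asymp1$. The omitted tail of $H$ is $O(1/M)$. These classes therefore contribute

$$\sum_jw_j\chi_j+\theta^2H(s)+O(1/M)\tag{12}$$

at a cycle slot $s$. By Lemma D.1, this exceeds its value at $s=0$ by at most $O(1/M)$.

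Arrange $T_0$ spare slots in a circle, where $T_0$ is the least multiple of 4 above $30W/\theta$. Give each pattern an independent uniform arc of $3T_0/4+1$ spare slots. The contribution to a spare star is at most $\sum_jw_j\chi_j+\theta/10+O(1/M)$. Since $\theta^2H(0)\ge\theta/9$, this is less than (12) at $s=0$.

*A class that absorbs the errors.* Choose uniformly one of the two ways of grouping the cycle slots into adjacent pairs. In each pair activate one slot, uniformly and independently. Add an independent uniform arc of $T_0/2$ spare slots. Then $|x-\frac12|\le1/M$, so

$$\mathbb E[v_s/x]=1-\frac4M\operatorname{Cov}(v_s,n_0)+O(M^{-2}).$$

A cycle slot has variance $1/4$, covariance $-1/8$ with each neighbor, and covariance zero with all other slots. Thus $\operatorname{Cov}(v_s,n_0)$ is $-1/8$ for $s\in\{0,-N\}$ and nonnegative otherwise. Giving this class a sufficiently large constant weight $W'$ makes the system balanced.

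*The loss.* By Jensen's inequality, the mean of $\log x$ is at most $\log\frac34$ in an oscillating class and at most $\log\frac12$ in the last class. By rotation invariance, the same holds at every time. The frame of spare stars gives rates exactly $\frac34+1/T_0$ and $\frac12$. So the loss is always at least

$$\frac W{W+W'}\log\Big(1+\frac4{3T_0}\Big)\asymp\frac1{\log M}.$$

Finally, apply Lemma A.1. Let $R_1$ consist of the integers in $[0,N)$ congruent to 2 modulo 5, and $R_2$ of those congruent to 3 or 4. Give each relay link one spare slot. A small enough $\varepsilon$ and a fine enough rounding of weights preserve half of the loss bound.

All link rates on the resulting strict cycle are at least $1/6$, so all prices are at most 12 by Lemma 2.1(a). Any 14 consecutive groups of the cycle form a base frame. □

### E. Proof of Theorem 4.1

Consider one iteration, conditional on the current frame. Let $n=Mc$ be its vector of slot counts, and put

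$$\mu=\lambda(n)=\lambda(c)/M,\qquad m=M-2T,\qquad\sigma=\max_{v\in\mathcal V}w\cdot v.$$

The reserved slots give $n_l\ge2b_l$, so $\mu_l\le1/2$ by Lemma 2.1(a). In this range,

$$\mu_l/w_l\le1+\mu_l/2\le5/4,\qquad-\log(1-\mu_l)\le\mu_l+\mu_l^2.$$

Summing bids over the base frame gives $\sum_lb_lw_l\le T\sigma$. Therefore

$$\sum_l\mu_l^2n_l\le\sum_lb_l\mu_l\le\tfrac54T\sigma.\tag{13}$$

*Progress.* Let $u$ be the discarded group, so that $\mathbb Eu\preceq n/m$. By Lemma 2.1(b),

$$\nu(n+v-u)-\nu(n)\ge w\cdot v+\sum_lu_l\log(1-\mu_l).$$

Let $h$ and $h^+$ be the losses before and after the iteration, and put $z=\sigma/P$. Taking expectations and using $\mu\cdot n=P$ and (13), we find

$$m\,(h-\mathbb Eh^+)\ge(\kappa m-\tfrac54T)z-1\ge(a+\tfrac58T)z-1,\qquad a:=\kappa M-4T>0.\tag{14}$$

*Distance from the optimum.* Let $s^\star$ be $M$ times the optimal vector of flow rates. Put $q_p=\sum_{l\in p}\mu_l$ and $\tilde q_p=\sum_{l\in p}w_l$. Then $Ph=\sum_p\log(s_p^\star q_p)$, and

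$$\log(q_p/\tilde q_p)\le\tfrac12\sum_{l\in p}\mu_l,\qquad\sum_ps_p^\star\tilde q_p=w\cdot Rs^\star\le M\sigma.$$

Jensen's inequality, (13) and the bound $\log(az)\le az-1$ give

$$h\le\log(Mz)+\tfrac58Tz\le h_\infty+(a+\tfrac58T)z-1,\qquad h_\infty:=\log(M/a).\tag{15}$$

Combining (14) and (15),

$$\mathbb Eh^+-h_\infty\le(1-1/m)(h-h_\infty).$$

The initial frame can give every flow rate $1/M$, and no flow can have rate above 1. So the initial loss is at most $\log M$. Since $h_\infty\ge0$ and $m\le M$, iterating the last inequality proves the theorem. □
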